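# The Price of an Unknown Gradient in Sampled Isoline Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dubins vehicle tracks an isoline of an unknown planar field using only concentration samples taken a path length $h$ apart. Near the isoline, which may be unbounded, the gradient norm lies in $[\gamma_1,\gamma_2]$ and the Hessian norm is at most $\gamma_3$. We determine the least worst-case steady-state error of deterministic controllers for fast sampling, a sufficiently large turning rate, and $\Gamma=\gamma_2/\gamma_1\to\infty$. If the controller must be exact whenever the field along its path is eventually circular or affine, this error is asymptotic to $\frac18(\ln\Gamma/\ln\ln\Gamma)^2\gamma_3h^2$. The same holds if a residual error of up to $\gamma_3h^2/8$ is tolerated in such fields. If any larger multiple of $\gamma_3h^2$ is tolerated, a weaving controller removes the dependence on $\Gamma$. In comparison, the sampled PI-like controller of Dong and You has a worst-case error of at least $\Gamma\gamma_3h^2/15$ under every tuning that is linearly stable at both extreme slopes.

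**Keywords:** Scalar field, isoline tracking, sampled-data control, minimax lower bound, dual control.

## 1 Introduction

In isoline tracking, a sensing vehicle is steered along a level curve of an unknown field, such as the front of an oil spill or the edge of a polluted air mass. The available methods differ in what they know about the gradient. A formation of vehicles can estimate it (Zhang and Leonard, 2010). A single vehicle with a point sensor usually does without it, by means of sliding mode control (Matveev et al., 2012), PD feedback (Baronov and Baillieul, 2007), or a bang-bang law that zigzags across the curve (Joshi et al., 2009).

Dong and You (2020) propose a gradient-free PI-like controller with two local guarantees. Its integrator removes the steady-state error in circular fields. In general smooth fields, its proportional part makes the error arbitrarily small as the gain grows, with a bound that involves the ratio $\Gamma$ of the largest to the smallest gradient norm. Their analysis assumes continuous measurements, while their fixed-wing simulation samples the field once every 30 m. Sampling limits the usable gain. An accuracy quadratic in the sampling period is familiar from second-order sliding modes (Levant, 1993), but this does not tell us how the error must depend on $\Gamma$.

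The difficulty is that a vehicle on the isoline learns nothing about the steepness of the field, which is the input gain of its own control loop. Related effects are classical in dual control (Feldbaum, 1960). They include bursting without excitation (Anderson, 1985), the need for excitation to dominate the disturbance (Narendra and Annaswamy, 1986), and the use of a sustained oscillation to follow a varying gain (Åström and Wittenmark, 1995).

The closest lower bounds that we know are the following. Tsakalis (1997) bounds the bursts of a class of estimation algorithms from below. Ho (2026) finds the minimax peak for a scalar plant with a constant unknown pole, where probing turns out to be harmful. Zapf et al. (2026) bound the accuracy of all deterministic sampled controllers for a disturbed double integrator in terms of the sampling period and the disturbance bound. Wang and Sitaldin (2026) bound the error of gradient estimation from a circular scan. None of these results gives the dependence on $\Gamma$.

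In this paper, we find this dependence, including its leading constant. We show that exactness in circular and affine fields conflicts with accuracy in general fields, and that the conflict ends at a residual error of exactly $\gamma_3h^2/8$. The key idea of the lower bound is to flatten the field without changing any sample and then to bend the isoline. The vehicle must search for the lost scale while the error grows quadratically. Cancelling a weak excitation by a disturbance is a known device (see Ho, 2026), and so is repeating a hidden phase to obtain a steady-state bound (see Zapf et al., 2026).

Section 2 states the problem and the main theorem. Section 3 proves the lower bound, and Section 4 designs controllers that match it. Section 5 treats the PI-like controller, and Section 6 concludes. The analysis of our controllers is in the Appendix.

## 2 Problem Formulation

Consider the Dubins vehicle
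$$\dot{\boldsymbol p}=v[\cos\theta,\ \sin\theta]^\top,\qquad \dot\theta=\omega,\qquad |\omega|\le\bar\omega, \tag{1}$$
in a continuous field $F:\mathbb R^2\to\mathbb R$ with desired level $s_d$. We use the following uniform version of the assumption in Dong and You (2020).

**Assumption 1.** On the band $\{|F-s_d|<b\}$, the field is twice continuously differentiable and
$$0<\gamma_1\le\|\nabla F\|\le\gamma_2,\qquad \|\nabla^2F\|\le\gamma_3 .$$

The vehicle measures only the values $F(\boldsymbol p(kT))$, $k=0,1,\dots$. A *controller* is any deterministic rule that selects a measurable input on $[kT,(k+1)T)$ from the samples up to time $kT$. It knows all the constants above and may have unlimited memory. A *run* is a closed-loop trajectory in a field satisfying Assumption 1, from any pose with $|F(\boldsymbol p(0))-s_d|\le b/2$.

Let $h=vT$, and define
$$\Gamma=\frac{\gamma_2}{\gamma_1},\quad \mu=\frac{\gamma_3h}{\gamma_1},\quad z=\frac{F(\boldsymbol p)-s_d}{\gamma_3h^2},\quad u=-\frac{\gamma_1\omega}{\gamma_3v},\quad \bar u=\frac{\gamma_1\bar\omega}{\gamma_3v}.$$
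Time is measured by $\tau=t/T$, a prime denotes $d/d\tau$, and $z_k=z(k)$. The symbol $o(1)$ refers to $T\to0$, equivalently $\mu\to0$, with the other constants fixed.

A *circular field* has the form $s_d\pm\gamma(\|\boldsymbol p-\boldsymbol p_o\|-r_d)$, where $\gamma\in[\gamma_1,\gamma_2]$ and $r_d\ge\gamma/\gamma_3$. Affine fields of slope $\gamma$ are included as the case $r_d=\infty$.

**Lemma 1.** *Let $a=\nabla F^\top[\sin\theta,\ -\cos\theta]^\top/\gamma_1$. Inside the band,*
$$z''=au+d,\quad |d|\le1,\quad |a'|\le\mu+\mu^2|uz'|,\quad 1\le a^2+\mu^2z'^2\le\Gamma^2. \tag{2}$$
*On an open set where $F$ equals a circular field, there are constants $a_0\in[1,\Gamma]$ and $d_0\in[-1,1]$ such that*
$$a^2=a_0^2-\mu^2z'^2,\qquad d=d_0\,\frac{a_0^2-\mu^2z'^2}{a_0^2+d_0\mu^2z}. \tag{3}$$

**Proof.** Let $\boldsymbol t=[\cos\theta,\ \sin\theta]^\top$. Then $\boldsymbol p'=h\boldsymbol t$, $\theta'=-\mu u$ and $\nabla F^\top\boldsymbol t=\gamma_1\mu z'$. Differentiation gives (2) with $d=\boldsymbol t^\top\nabla^2F\,\boldsymbol t/\gamma_3$. For a circular field, put $a_0=\gamma/\gamma_1$ and $d_0=\pm\gamma/(\gamma_3r_d)$. At distance $r$ from $\boldsymbol p_o$ we have $d=d_0(r_d/r)a^2/a_0^2$ and $r/r_d=1+d_0\mu^2z/a_0^2$. In an affine field, $d=d_0=0$. ∎

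**Definition 1.** A run is *eventually circular* if, from some time on, the vehicle stays in an open set where $F$ equals one circular (possibly affine) field. A controller is *$\delta$-quiet* if $\limsup_{\tau\to\infty}|z(\tau)|\le\delta$ on every such run. It is *exact* if it is $0$-quiet.

The worst-case steady-state error of a controller $\mathcal K$, and its best possible value, are
$$\mathcal E(\mathcal K)=\sup_{\text{runs}}\ \limsup_{\tau\to\infty}|z(\tau)|,\qquad W(\delta)=\inf_{\mathcal K\ \delta\text{-quiet}}\mathcal E(\mathcal K).$$
Write $\Lambda(G)=(\ln G/\ln\ln G)^2$.

**Theorem 1.** *For every $\kappa\in(0,1)$ there is a $G_0$ with the following property. Fix $\gamma_{1,2,3}$, $b$, $v$ and $\delta\ge0$, and let*
$$G=\begin{cases}\Gamma,&\delta\le1/8,\\ \min\{\Gamma,\ (\delta-1/8)^{-1}\},&\delta>1/8.\end{cases}$$
*If $G\ge G_0$ and $\bar\omega$ is a sufficiently large constant, then for all sufficiently small $T$,*
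$$\frac{1-\kappa}{8}\Lambda(G)\le W(\delta)\le\frac{1+\kappa}{8}\Lambda(G).$$

Thus the optimal error stays bounded as $\Gamma\to\infty$ if and only if $\delta>1/8$.

## 3 The Lower Bound for Quiet Controllers

In this section, we construct a field against a given quiet controller.

**Proposition 1.** *Let an integer $m\ge2$ and numbers $\beta\in(0,1)$, $G$ and $E$ satisfy*
$$20\,(10m^2/\beta)^m\le G\le\Gamma,\qquad 0<E<(1-\beta)m^2/2. \tag{4}$$
*For any $\bar\omega$ and all sufficiently small $T$, every $(1/8+1/G)$-quiet controller has $\mathcal E(\mathcal K)\ge E$.*

The proof uses the coordinates $\boldsymbol p=[hX,\ \mu hY]^\top$ and fields of the form
$$F=s_d+\gamma_3h^2\big(\alpha(X)Y+g(X)\big), \tag{5}$$
where $\alpha$ and $g$ are smooth.

**Lemma 2.** *Fix $R>0$ and put $B=R+b/(\gamma_3h^2)$. Suppose that $\mu(R+1)\le1/2$ and that, for every $X$,*
$$\begin{gathered}1\le\alpha\le\Gamma/2,\qquad |g|\le R,\qquad |g_X|\le R,\qquad B|\alpha_X|\le1,\\ |g_{XX}|+B|\alpha_{XX}|+|\alpha_X|/\mu\le1.\end{gathered} \tag{6}$$
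*Then (5) satisfies Assumption 1. On any run with $\limsup|z|<E$, we eventually have $|\sin\theta|\le\mu(2E+2R+\bar u)$.*

**Proof.** On the band, $|Y|\le B$. The first claim follows from
$$\nabla F=\gamma_1\begin{bmatrix}\mu(\alpha_XY+g_X)\\ \alpha\end{bmatrix},\qquad \nabla^2F=\gamma_3\begin{bmatrix}\alpha_{XX}Y+g_{XX}&\alpha_X/\mu\\ \alpha_X/\mu&0\end{bmatrix}.$$
For the second, $|Y|\le E+R$ eventually, while $Y'=\sin\theta/\mu$ and $|Y''|=|u\cos\theta|\le\bar u$. Taylor's formula on a unit interval bounds $|Y'|$. ∎

**Proof of Proposition 1.** Suppose that $\mathcal E(\mathcal K)<E$. Put $Q=10m^2/\beta$ and $\alpha_j=(\Gamma/2)Q^{-j}$ for $0\le j\le m$. By (4), $\alpha_j/\alpha_0\ge20/G$ and $\alpha_j\ge1$.

Let $\mathcal G$ consist of the fields (5) that satisfy (6) and have $(\alpha,g)=(\alpha_0,0)$ outside a bounded interval. The constant $R$ depends only on $m$ and is fixed in Step 3. The vehicle always starts at the origin with $\theta=0$. We show that any field in $\mathcal G$ can be modified arbitrarily far away to produce an error of at least $E$.

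Choose $\xi\in(0,1/2)$ so small that
$$\frac{4+\xi}{(1-\xi)^2}\le4\Big(1+\frac1G\Big),\qquad \frac{1-\beta}{2}\big(m(1-\xi)-\xi\big)^2\ge E .$$
Smoothing two parabolic arcs gives a smooth monotone step from $0$ to $1$ on $[0,1]$, flat at both ends, whose second derivative is at most $4+\xi$ in magnitude. Given values at knots at least $1-\xi$ apart, we join consecutive values by rescaled copies of this step. The second derivative of this *step interpolant* is at most $4(1+1/G)\le5$ times the increment, in magnitude.

Also fix a smooth function $P$ with $P=0$ on $(-\infty,0]$, $0\le P_{XX}\le1-\beta$, and $P_{XX}=1-\beta$ on $[\xi,\infty)$.

*Step 1: the vehicle settles.* Consider the run in a field of $\mathcal G$. By Lemma 2, for small $\mu$ the velocity $X'=\cos\theta$ eventually has a fixed sign and magnitude at least $1-\xi$. We take the sign positive, as the other case is symmetric. The run is then eventually circular.

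Hence, for every sufficiently large integer $k_0$:

- $X(\tau)<X(k_0)$ for $\tau<k_0$;
- $(\alpha,g)=(\alpha_0,0)$ for $X\ge X(k_0)$;
- $z_k=\alpha_0Y(k)$ and $|z_k|\le1/8+2/G$ for $k\ge k_0$.

Choose $k_1$ so large that $\alpha$ can pass smoothly and monotonically from $\alpha_0$ to any $\alpha_j$ on $[X(k_0),X(k_1)]$ with
$$B|\alpha_X|\le1,\qquad B|\alpha_{XX}|+|\alpha_X|/\mu\le1/G. \tag{7}$$

*Step 2: a virtual continuation.* Choose $\varsigma\in\{-1,1\}$ with $\varsigma z_{k_1}\ge0$. Continue the run from time $k_1$ by reporting to the controller, at time $k_1+j$, the value
$$\zeta_j=z_{k_1}+\varsigma P(X_j-X_0),$$
where $(X_j,Y_j)$ is the position reached at that time. Since $|\theta'|\le\mu\bar u$, for small $\mu$ we still have $1-\xi\le X_{j+1}-X_j\le1$ for $0\le j\le m$. Therefore
$$|\zeta_m|\ge E,\qquad |\zeta_j|\le1+m^2/2\quad(0\le j\le m).$$

Let $D_j=|Y_{j+1}-Y_j|$. Let $J$ be the least $j\in\{0,\dots,m-1\}$ with $\alpha_{j+1}D_j>\beta/5$, and let $J=m$ if there is none. Then
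$$\alpha_JD_j\le\beta/5\ \text{ for } j<J,\qquad \alpha_JD_J>2m^2\ \text{ if }J<m. \tag{8}$$

*Step 3: a field that produces these reports.* Leave the field unchanged for $X\le X(k_0)$. On $[X(k_0),X(k_1)]$, lower $\alpha$ to $\alpha_J$ as in (7). Let $g$ there be the step interpolant of
$$g(X(k))=\big(1-\alpha(X(k))/\alpha_0\big)z_k,\qquad k_0\le k\le k_1 .$$
This preserves every sample up to time $k_1$. Moreover,
$$|g_{XX}|\le4\Big(1+\frac1G\Big)\cdot2\Big(1-\frac{20}G\Big)\Big(\frac18+\frac2G\Big)\le e^{-3/G}\le1-\frac1G. \tag{9}$$

On $[X_0,X_{J+1}]$, keep $\alpha=\alpha_J$ and set $g=\varsigma P(X-X_0)+\tilde g$. Here $\tilde g$ is the step interpolant of
$$\tilde g(X_j)=z_{k_1}-\alpha_JY_j,\qquad 0\le j\le J,$$
continued as a constant after $X_J$. The two definitions of $g$ join smoothly at $X_0=X(k_1)$. By (8), $|g_{XX}|\le(1-\beta)+\beta=1$ on this interval. It follows that $|g_X|\le m+1$ and $|g|\le1+(m+1)^2/2$ there.

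Beyond $X_{J+1}$, bring $g$ smoothly back to zero with $|g_{XX}|\le1$. This can be done with $|g|$ and $|g_X|$ bounded by a constant $R$ that depends only on $m$. Then return $\alpha$ to $\alpha_0$ as in (7). The new field belongs to $\mathcal G$.

*Step 4: the error.* By induction on the samples, the run in the new field has the samples of the virtual run through time $k_1+J$. It therefore has the same path through time $k_1+J+1$. If $J=m$, then $|z_{k_1+m}|=|\zeta_m|\ge E$. If $J<m$, then (8) gives
$$|z_{k_1+J+1}|=|\zeta_{J+1}+\alpha_J(Y_{J+1}-Y_J)|>2m^2-1-m^2/2\ge E .$$

*Step 5: repetition.* Start from $(\alpha,g)\equiv(\alpha_0,0)$ and repeat Steps 1–4. At the $n$-th repetition, choose $k_0$ later than all previously produced errors and such that $|X(k_0)|\ge n$. The fields stabilize on every bounded set, so their limit satisfies (6). No modification affects the earlier part of the run. Hence the limit field gives $\limsup|z|\ge E$, a contradiction. ∎

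**Remark 1.** The initial pose is fixed and tangent to the isoline, so position measurements would not help the controller. The construction does need fresh territory for each repetition. The steady-state lower bound is therefore not claimed for the subclass of fields with closed isolines.

## 4 Controller Design for the Matching Upper Bound

In this section, we build a controller that holds an estimate $\hat a$ of $a$ and renews it when a sample is unexpected. Its basic component is a linear regulator. When started at time $l$, it outputs
$$\mathcal R[e]_k=K_d(e_k-e_{k-1})+K_pe_k+K_i\sum_{j=l}^ke_j,\qquad e_{l-1}:=0. \tag{10}$$

**Lemma 3.** *For each $\rho\in(0,1/2]$ there are positive gains with $4K_d+2K_p+K_i\le1$, and constants $C_\rho$ and $\lambda_\rho\in(0,1)$, with the following property. Let $l=0$, $q\in[\rho,2]$, $c\in\mathbb R$, and*
$$e''=-q\mathcal R[e]_k+c+\tilde d(\tau)\quad\text{on }[k,k+1).$$
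*Then*
$$\begin{aligned}\sup_{[k,k+1]}(|e|+|e'|)+|q\mathcal R[e]_k-c|\le{}&C_\rho\lambda_\rho^k\big(|e(0)|+|e'(0)|+|c|\big)\\&+C_\rho\sum_{j=0}^k\lambda_\rho^{k-j}\sup_{[j,j+1]}|\tilde d|.\end{aligned}$$

**Proof.** The vector $[e_k,\ e'(k),\ e_{k-1},\ \sum_{j<k}e_j-c/(qK_i)]^\top$ obeys a linear recursion driven by $\tilde d$. Its characteristic polynomial is
$$\lambda(\lambda-1)^3+\tfrac q2(\lambda+1)\big(K_d(\lambda-1)^2+K_p\lambda(\lambda-1)+K_i\lambda^2\big). \tag{11}$$
Take $(K_d,K_p,K_i)=(\epsilon,\epsilon^2,\rho\epsilon^3/2)$. As $\epsilon\to0$, one root tends to $0$. The other three have the form $1+\epsilon x$, where $x$ tends to a root of $x^3+q(x^2+x+\rho/2)$. This cubic is Hurwitz since $q>\rho/2$. By compactness of $[\rho,2]$, one small $\epsilon$ gives exponential stability uniformly in $q$. Variation of constants and integration over one step complete the proof. ∎

Let $\mathcal R^{\rm f}$ and $\mathcal R^{\rm s}$ be the regulators for $\rho=1/2$ and $\rho=1/(2\Gamma)$, respectively. The constants of $\mathcal R^{\rm f}$ are absolute.

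Let $w$ be the quadratic Euler spline, defined by $w(\tau)=1-4\tau^2$ for $|\tau|\le1/2$ and $w(\tau+1)=-w(\tau)$. Thus $w(k)=(-1)^k$, $|w|\le1$ and $|w''|=8$. For a large number $G$, put
$$\eta=\frac1{10G},\qquad M=\frac{\Lambda(G)}{\ln\ln G}\ge2,\qquad A=\begin{cases}0&\text{(exact version)},\\ 1/8+5\eta&\text{(weaving version)}.\end{cases}$$
The controller has four modes. A regulator is restarted whenever its mode is entered.

**Start.** Apply $u=u_0:=\max\{4,\ 8\gamma_1\gamma_2/(b\gamma_3)\}$ until $z_{k-1}\le\min\{z_{k-2},z_k\}$. Then let a set point $z^\circ$ move monotonically from $z_k$ to $0$ in finite time and stay there, with $|z^{\circ\prime}|\le1$ and $|z^{\circ\prime\prime}|\le\mu$. In the other modes, $z$ stands for $z-z^\circ$. Enter Search with $a^+=\Gamma$.

**Search**, entered at time $l$ with a bound $a^+$. Apply $u=U_j:=M^{j-2}/a^+$ on $[l+j,l+j+1)$ for $j=0,1,\dots$. Stop after the first step $J\ge2$ for which
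$$S_J:=z_{l+J+1}-3z_{l+J}+3z_{l+J-1}-z_{l+J-2}\ge10 .$$
Set $\hat a=2S_J/(U_J-U_{J-2})$ and enter Recover.

**Recover**, entered at time $l$. Let $r$ move monotonically from $z_l$ to $0$ in $\lceil2\sqrt{|z_l|}\,\rceil$ steps, with zero end slopes and $|r''|\le1$. Put $e=z-r-Aw$ and apply
$$u=f_k+Aw''/\hat a\quad\text{on }[k,k+1), \tag{12}$$
where $f_k=-\mathcal R^{\rm f}[e]_k/\hat a$. Continue for $N$ more steps with $r=0$, where $N$ is a large constant independent of $T$. Then enter Watch.

**Watch**, entered at time $l$. Put $e=z-Aw$. If $|e_k|\le\eta$, *accept* the sample and apply (12) with $f_k=f_{l-1}-\mathcal R^{\rm s}[e]_k/\Gamma$. Otherwise enter Search, with $a^+=\Gamma$ in the exact version and $a^+=3\hat a$ in the weaving version.

Geometrically growing probes also appear in black-box control (Chen and Hazan, 2021). Here their ratio $M$ is chosen just below the error that accumulates during the search.

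**Proposition 2.** *For every $\kappa\in(0,1)$ there is a $G_0$ such that the following holds for $G\ge G_0$, sufficiently large $N$ and $\bar\omega$, and all sufficiently small $T$.*

*(a) If $\Gamma\le G$, the exact version is exact and has $\mathcal E\le(1+\kappa)\Lambda(G)/8$.*

*(b) For any fixed $\Gamma$, the weaving version is $(1/8+1/G)$-quiet and has $\mathcal E\le(1+\kappa)\Lambda(G)/8$.*

The proof is given in the Appendix.

**Proof of Theorem 1.** We have $G\le\Gamma$ and $\delta\le1/8+1/G$. With $\beta=\kappa/2$, the largest $m$ allowed by (4) satisfies $m\sim\ln G/(2\ln\ln G)$ as $G\to\infty$. Proposition 1 then gives the lower bound. For the upper bound, use Proposition 2(a) if $G=\Gamma$. Otherwise $\delta=1/8+1/G$, and Proposition 2(b) applies. ∎

**Remark 2.** The threshold $1/8$ has a geometric meaning. A weave $Aw$ has second derivative $\pm8A$, so by (2) the field can imitate it when $8A\le1$. To keep track of the slope, the vehicle must weave more sharply than the isoline is allowed to bend. The extremal role of Euler splines in interpolation with a bounded derivative is classical (Subbotin, 1965).

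## 5 Comparison with the PI-like Controller

Let $\varepsilon_k=F(\boldsymbol p(kT))-s_d$. We implement the controller of Dong and You (2020) with a backward difference:
$$\omega=c_1\tilde e_k+c_2T\sum_{j\le k}\tilde e_j,\qquad \tilde e_k=\frac{\varepsilon_k-\varepsilon_{k-1}}T+c_3\tanh\frac{\varepsilon_k}{c_4}. \tag{13}$$
The input is clipped at $\pm\bar\omega$ and held for one period. The parameters $c_{1,3,4}>0$ and $c_2\ge0$ may depend on $T$.

Along the isoline of an affine field of slope $q\gamma_1$, with the gradient on the vehicle's right, the linearization of (13) is $u=-\mathcal R[z]_k$ with nonnegative gains. We call the tuning *linearly stable* at this slope if all roots of (11) lie in the open unit disc. When $c_2=0$, the factor $\lambda-1$ of the unused integrator is removed first.

**Proposition 3.** *Let $\Gamma\ge4$. For any $\bar\omega$ and all sufficiently small $T$, every tuning of (13) that is linearly stable at the slopes $\gamma_1$ and $\gamma_2$ has $\mathcal E\ge\Gamma/15$.*

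**Proof.** Put $b_2=4K_d+2K_p+K_i$ and $b_1=2K_p+2K_i$. Substituting $\lambda=(1+x)/(1-x)$ in (11) and clearing denominators gives
$$8x^4+(8-qb_2)x^3+q(b_2-b_1)x^2+q(b_1-K_i)x+qK_i .$$
Stability at $q=\Gamma$ requires $b_2<8/\Gamma\le2$. If $K_i>0$, the Hurwitz conditions at $q=1$ require positive coefficients and
$$K_i<\frac{(b_2-b_1)(b_1-K_i)}{8-b_2}\le\frac{b_2^2}{24}<\frac3{\Gamma^2}.$$

Let $L=\sqrt\Gamma$, and take (5) with $\alpha=1$ and $g=L^2\sin(X/L)$. Suppose that $\limsup|z|<E:=\Gamma/15$. Clipping is nonexpansive and $|\tanh x|\le|x|$. Hence the oscillation of $u$ on any sufficiently late interval of length $2\pi L$ is at most
$$b_2E+K_i(2\pi L+1)E\le19E/\Gamma .$$

By Lemma 2, eventually $X'=\pm1+o(1)$ and $a=\pm1+o(1)$, each with a fixed sign. Start such an interval at a time $\tau_0$ with $X(\tau_0)\in2\pi L\mathbb Z$, and put $\varphi=\sin((\tau-\tau_0)/L)$. On this interval, $d=g_{XX}\cos^2\theta=\mp\varphi+o(1)$. Integration by parts and $\int\varphi=0$ give
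$$\Big|\int z''\varphi\Big|\le\frac{6EL}\Gamma,\qquad \Big|\int au\varphi\Big|\le\frac{38EL}\Gamma+o(1),\qquad \Big|\int d\,\varphi\Big|=\pi L+o(1),$$
where all integrals are taken with respect to $\tau$. By (2), $\pi\le44/15+o(1)$, which is false for small $T$. ∎

## 6 Conclusion

We have found the asymptotically optimal trade-off between the error of a sampled isoline tracker in eventually circular or affine fields and its worst-case error. In units of $\gamma_3h^2$, exactness costs $\frac18(\ln\Gamma/\ln\ln\Gamma)^2$, while a weave of any fixed amplitude above $1/8$ costs a constant. A stably tuned sampled PI-like controller costs at least $\Gamma/15$.

The constant $G_0$ and the required sampling rate have not been optimized, and the lower bound of Proposition 1 is numerically large only for very large $G$. Randomized controllers and sensors that also measure the derivative of the concentration are not covered.

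## Appendix. Proof of Proposition 2

We analyze Start in Lemma 4, Search and Recover in Lemma 5, and Watch in Lemma 6. Lemma 7 treats eventually circular runs. Throughout, $C$ denotes absolute constants, $\eta\le1/40$, and $\mu$ is sufficiently small. In the exact version we assume $\Gamma\le G$.

**Lemma 4.** *Start ends in finite time, with $|F-s_d|\le3b/4$, $a\ge1/2$ and $|z'|\le2(\Gamma u_0+1)$.*

**Proof.** The vehicle moves on a circle of radius $\gamma_1/(\gamma_3u_0)\le b/(8\gamma_2)$. Hence $|F-s_d|\le3b/4$ and $|z''|\le\Gamma u_0+1$.

At a local minimum $\tau_0$ of $z$, (2) gives $|a|\ge1$ and $au_0+d\ge0$, so $a\ge1$. Within three steps of $\tau_0$, (2) then gives $a\ge1/2$ and $z''\ge1$. Since $z$ is periodic under this input, such minima recur and the stopping test is eventually met. Conversely, when the test is met at time $k$, there is a local minimum in $(k-2,k)$. This gives the stated bounds. ∎

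From now on, $z$ stands for $z-z^\circ$. We first work under the hypothesis that $|z|+|z'|+|u|$ is bounded by a constant independent of $\mu$ up to the time considered. Then the vehicle stays in the band, and Lemmas 1 and 4 give
$$1/2\le a\le\Gamma,\qquad |a'|\le2\mu .$$
On any interval whose length is bounded independently of $\mu$, we may therefore freeze $a$ at any one of its values and write $z''=au+d+o(1)$. The bounds below do not depend on the constant in the hypothesis, which is removed at the end.

**Lemma 5.** *Suppose that Search begins with $|z|+|z'|\le Z_0$ and $1\le a^+/a\le H$, where $Z_0\ge1$. Put $m=4+\log_M(39H)$ and $V=Z_0m+M$. Then Search ends within $m$ steps, and the value of $a$ at its beginning satisfies $0.7\le a/\hat a\le1.75$. During Search and the following Recover,*
$$|z|\le m^2/2+CV,\qquad |z'|+|u|\le CV. \tag{14}$$
*If $N$ is large enough in terms of $V$, Recover ends with $|z|+|z'|+|af_k|\le C$.*

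**Proof.** Freeze $a$ at the beginning of Search. Put $S_j^*=a(U_j-U_{j-2})/2$, which lies in $[aU_j/3,\ aU_j/2]$. The disturbance contributes at most $1+o(1)$ to each second difference of $z$, so $|S_j-S_j^*|\le3$.

Since $S_2^*\le1/2$ and $S_{j+1}^*=MS_j^*$, Search stops at some $J\ge3$ with $S_{J-1}^*<13$ and $S_J^*\ge7$. The first inequality gives $M^{J-3}<39H$, hence $J+1\le m$. It also gives $aU_J\le39M$. The second gives $\hat a/a=S_J/S_J^*\in[4/7,10/7]$.

The probes change $z$ and $z'$ by at most
$$\sum_{j\le J}(J+1-j)\,aU_j\le4aU_J\le156M .$$
The disturbance changes $z$ by at most $m^2/2+o(1)$ and $z'$ by at most $m+o(1)$. This proves (14) during Search.

In Recover, with $q=a/\hat a$,
$$e''=-q\mathcal R^{\rm f}[e]_k+(q-1)Aw''+d-r''+o(1). \tag{15}$$
The terms after the first have total magnitude at most $5$, and initially $|e|+|e'|\le CV$. On the $j$-th step, Lemma 3 gives
$$|e|+|e'|+|af_k|\le C\lambda_{1/2}^{\,j}V+C .$$
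Since $|r|$ is nonincreasing, $|r'|\le CV$ and $\hat a\ge2/7$, the remaining claims follow. ∎

**Lemma 6.** *Consider the Watch phase that follows a Recover as in Lemma 5. Up to its exit time, $|z|+|z'|+|u|\le C$. If it ends, the next Search begins with $1\le a^+/a\le3G$.*

**Proof.** The gain condition in Lemma 3 gives $a|f_k-f_{k-1}|\le\eta$ at every accepted sample. Put $q=a/\hat a$ and $\chi(\tau)=\max\{1-|\tau|,0\}$. If the samples $i-1,i,i+1$ are accepted, integrating $e''$ against $\chi(\tau-i)$ gives
$$\begin{aligned}e_{i+1}-2e_i+e_{i-1}={}&\frac a2(f_{i-1}+f_i)+4A(1-q)(-1)^i\\&+\int\chi(\tau-i)\,d(\tau)\,\mathrm d\tau+o(1).\end{aligned} \tag{16}$$
The left side is at most $4\eta$ in magnitude.

Let $n=2\lceil1/\eta\rceil$, and suppose that the latest $n+2$ samples were accepted. Multiply (16) by $(-1)^i$ and sum over the $n$ interior indices. The terms containing $f$, taken in pairs, contribute at most $n\eta/2$. The kernel $\sum_i(-1)^i\chi(\tau-i)$ has $L^1$ norm $(n+1)/2$. Hence, up to and including the next sampling time,
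$$8A|1-q|\le1+1/n+9\eta+o(1)\le1+11\eta. \tag{17}$$

In the weaving version, $8A=1+40\eta$, so (17) yields
$$\frac1G=10\eta\le\frac{29\eta}{1+40\eta}\le q\le2 .$$
During the first $n+2$ steps of Watch, $q\in[1/2,2]$ by Lemma 5 and $|a'|\le2\mu$. Thus $a^+/a=3/q\in[1,3G]$ at the exit. In the exact version, $a^+/a=\Gamma/a\in[1,2G]$.

In both versions, $8A|1-q|\le2$ throughout Watch. If the samples $k-2,k-1,k$ are accepted, (16) therefore gives $|af_{k-1}|+|af_k|\le C$. Then $|e''|\le C$ on $[k-1,k+1]$. Together with $|e_{k-1}|,|e_k|\le\eta$, this bounds $|e|+|e'|$ on $[k,k+1]$ by an absolute constant. For the first two steps of Watch, the same bounds follow from the terminal estimate in Lemma 5. ∎

**Lemma 7.** *If $N$ is sufficiently large, then on every eventually circular run the exact version gives $z\to0$, and the weaving version gives $\limsup|z|\le1/8+1/G$.*

**Proof.** Consider times at which the run is already circular and $z^\circ=0$. By (3), $a=a_0+o(1)$ and $d=d_0+o(1)$, uniformly in time.

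Suppose that a Search begins at such a time. Third differences cancel the contribution of $d_0$, so $a_0/\hat a=1+o(1)$. Apply Lemma 3 to (15) with $c=d_0$ and $\tilde d=-r''+o(1)$. At the time $l$ when Watch begins, we obtain
$$|e(l)|+|e'(l)|+|a_0f_{l-1}+d_0|\le C\lambda_{1/2}^NV+o(1).$$
In Watch,
$$e''=-\frac{a_0}\Gamma\mathcal R^{\rm s}[e]_k+(a_0f_{l-1}+d_0)+o(1).$$
By Lemma 3 for $\mathcal R^{\rm s}$, taking first $N$ large and then $\mu$ small ensures that $|e|<\eta$ forever. So this Watch never ends. Since every Search and Recover is finite, every eventually circular run has a final, infinite Watch phase.

Consider that phase in the weaving version. At late times, subtracting two consecutive instances of (16) cancels $d_0$ and gives $8A|1-q|\le9\eta+o(1)$. Substituting back gives $|a_0f_k+d_0|\le9\eta+o(1)$. Thus $|e''|\le24\eta$. Since $|e_k|\le\eta$ at all samples, we have $|e|\le\eta+24\eta/8=4\eta$ between them. Hence $|z|\le A+4\eta<1/8+1/G$.

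In the exact version, the final Watch phase satisfies
$$z''=-\frac{a_0}{\Gamma}\mathcal R^{\rm s}[z]_k+c+\tilde d,$$
with a constant $c$ and the bounded disturbance $\tilde d=(a-a_0)u+d-d_0-z^{\circ\prime\prime}$. By (3), eventually $|\tilde d|\le o(1)(|z|+|z'|)$. Lemma 3 gives
$$\limsup(|z|+|z'|)\le o(1)\limsup(|z|+|z'|),$$
so this finite upper limit is zero. ∎

*Proof of Proposition 2.* By Lemma 4, the first Search has $H=2\Gamma$ and a value of $Z_0$ independent of $\mu$. By Lemma 6, every later Search has $H=3G$ and an absolute value of $Z_0$. Fix $N$ large enough for both cases and for Lemma 7. Let $Z$ be the largest resulting bound on $|z|+|z'|+|u|$, and require $\bar u\ge\max\{Z,u_0\}$.

We now remove the working hypothesis by induction. Suppose that the bound $Z$ holds from the end of Start up to an integer time $k$. We have $\hat a\ge2/7$ and $a^+\ge1/2$, and Search and Recover have bounded durations. The mode rules therefore bound the input on $[k,k+1)$ by a constant independent of $k$ and $\mu$. The inequality $|z''|\le\Gamma|u|+2$ does the same for the state. Thus the hypothesis holds up to time $k+1$. For small $\mu$, uniformly in $k$ and in the run, Lemmas 5 and 6 then restore the bound $Z$.

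The first Search and Recover do not affect the steady-state error. Hence (14) and Lemma 6 give
$$\mathcal E\le m^2/2+C(m+M),\qquad m=4+\log_M(117G).$$
As $G\to\infty$, we have $\ln M\sim2\ln\ln G$. Therefore $m^2/2\sim\Lambda(G)/8$ and $(m+M)/\Lambda(G)\to0$. This proves the error bound, with $G_0$ depending only on $\kappa$. Lemma 7 gives the claimed quietness. ∎

## References

Anderson, B. D. O. (1985). Adaptive systems, lack of persistency of excitation and bursting phenomena. *Automatica* 21(3), 247–258.

Åström, K. J. and Wittenmark, B. (1995). *Adaptive Control*, 2nd edn. Addison-Wesley.

Baronov, D. and Baillieul, J. (2007). Reactive exploration through following isolines in a potential field. *American Control Conference*.

Chen, X. and Hazan, E. (2021). Black-box control for linear dynamical systems. *Conference on Learning Theory*.

Dong, F. and You, K. (2020). The isoline tracking in unknown scalar fields with concentration feedback. arXiv:2007.07733.

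Feldbaum, A. A. (1960). Dual control theory I. *Avtomatika i Telemekhanika* 21(9).

Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

Joshi, A., Ashley, T., Huang, Y. R. and Bertozzi, A. L. (2009). Experimental validation of cooperative environmental boundary tracking with on-board sensors. *American Control Conference*.

Levant, A. (1993). Sliding order and sliding accuracy in sliding mode control. *International Journal of Control* 58(6), 1247–1263.

Matveev, A. S., Teimoori, H. and Savkin, A. V. (2012). Method for tracking of environmental level sets by a unicycle-like vehicle. *Automatica* 48(9), 2252–2261.

Narendra, K. S. and Annaswamy, A. M. (1986). Robust adaptive control in the presence of bounded disturbances. *IEEE Transactions on Automatic Control* 31(4), 306–315.

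Subbotin, Yu. N. (1965). On the connection between finite differences and the corresponding derivatives. *Trudy Matematicheskogo Instituta imeni V. A. Steklova* 78, 24–42.

Tsakalis, K. S. (1997). Bursting scenaria in adaptive algorithms: Performance limitations and some remedies. *Kybernetika* 33(1), 17–40.

Wang, B. and Sitaldin, I. (2026). Partial-scan-and-move source seeking for mobile robots. arXiv:2609.23786.

Zapf, M., Andritsch, B., Fridman, L. and Horn, M. (2026). Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

Zhang, F. and Leonard, N. E. (2010). Cooperative filters and control for cooperative exploration. *IEEE Transactions on Automatic Control* 55(3), 650–663.
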